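# Sharp Global Convergence of Distributed Krasulina's Method for High-rate Streaming PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies D-Krasulina and DM-Krasulina, the distributed methods of Raja and Bajwa for estimating a top eigenvector from a fast data stream. Their guarantee for these methods has a burn-in that is polynomial in the dimension $d$ and in the inverse failure probability $1/\delta$. We show that one run of the same iteration, from a random start, needs a burn-in that is only polylogarithmic in both. The error bound holds at all later iterations simultaneously, and it gives the exact constant in the $1/T$ rate after $T$ samples. It permits mini-batches of order $T/\log(dT)$ and extends to data with only a finite fourth moment. Lower bounds show that the leading constant and the initialization term are sharp, and that the burn-in is nearly optimal in $d$. Since Krasulina's update is nonlinear, the matrix-product arguments used for Oja's algorithm do not apply. We instead compare two trajectories that are driven by the same data.

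## 1. Introduction

When data arrive faster than one processor can handle them, the stream can be divided among several processors whose updates are averaged. Raja and Bajwa (2020) proved that Krasulina's method for principal component analysis (PCA) speeds up linearly under this scheme. Their theorem depends heavily on the dimension, while their experiments show almost no such dependence, and they left the true role of the dimension as an open problem. This paper resolves that problem.

### 1.1 Principal Component Analysis from Streaming Data

Let the samples have covariance $\Sigma$, with top unit eigenvector $q$ and eigengap $\Delta=\lambda_1-\lambda_2$. Let $A_t$ be the average of $xx^\top$ over the $B$ samples used in iteration $t$. The method of Krasulina (1969) is
$$v_t=v_{t-1}+\gamma_t(A_t-\rho_tI)v_{t-1},\qquad \rho_t=u_{t-1}^\top A_tu_{t-1},\qquad u_t=v_t/\|v_t\|.\tag{1}$$
Its error is $\Psi_t=1-(q^\top u_t)^2$.

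Raja and Bajwa assume $\|x\|\le r$ and write $\sigma^2=\mathbb E\|xx^\top-\Sigma\|_F^2$. They take $\gamma_t=c/(L+t)$, where $c=c_0/(2\Delta)$, $c_0>2$, and
$$L\gtrsim\max(1,c^2)\Big(\frac{dr^4}{\delta^2}+\frac{d^2\sigma^2}{B\delta^4}\Big)\ln\frac4\delta.\tag{2}$$
Conditionally on an event of probability at least $1-\delta$, they bound the expected error by a constant multiple of
$$\Big(\frac d{\delta^2}\Big)^{\frac5{2\ln2}}\Big(\frac{L}{L+t}\Big)^{c_0/2}+\frac{c^2}{c_0-2}\cdot\frac{\sigma^2}{B(L+t)}.\tag{3}$$
The powers of $d$ arise because their proof keeps $(q^\top u_t)^2$ above a level of order $\delta^2/d$ at all times, which requires very small steps. Our proof allows $q^\top u_t$ to pass through zero.

### 1.2 Our Contributions

1. **Dimension and confidence.** For the same step-size family, we remove $d$ from (2) and reduce its dependence on $\delta$ to a logarithm. The first term of (3) becomes $(d/\delta^2)(L/(L+t))^{c_0}$, which is sharp. Holding the step constant at the start gives a burn-in that grows with $d$ as $\log d\,\log\log d$ (Theorem 1).

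2. **Exact rate.** We approximate the iterate, uniformly in time, by an explicit sum of independent vectors. This gives the exact constant in the $1/(Bt)$ rate. It also extends the linear speed-up from $c_0>2$ to $c_0>1$ (Theorem 1 and Proposition 1).

3. **Larger mini-batches.** With $T$ samples, the admissible batch size grows from $T^{1-2/c_0}$ to order $T\Delta/(\lambda_1\log(dT))$. The resulting bound on the expected error is unconditional (Corollary 1).

4. **Unbounded data.** A finite fourth moment can replace the norm bound. If the samples are clipped, the dependence on $1/\delta$ remains polylogarithmic (Theorem 2).

### 1.3 Related Work

**Krasulina's method and other nonlinear rules.** The analysis of Raja and Bajwa builds on Balsubramani, Dasgupta and Freund (2013), whose division of a run into three epochs we also use. Chou and Wang (2020) analyze a related nonlinear update, the biological Oja rule, with one sample per step. Their global bound is polylogarithmic in $d$ and polynomial in $1/\delta$. Pham, Rinaldo and Sarkar (2025) prove time-uniform bounds for the Oja and Krasulina updates from a warm start.

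**Oja's algorithm from a random start.** Up to normalization, Oja's iterate is a product of independent matrices applied to $v_0$. Near-optimal rates for it are due to Jain et al. (2016), Allen-Zhu and Li (2017), and Huang, Niles-Weed and Ward (2021). The most recent analyses are those of Xu and Li (2026), Pham, Rinaldo and Sarkar (2026), and Gu et al. (2026).

The single-run guarantees in these papers are polynomial in $1/\delta$. For example, the burn-in contains a factor $\delta^{-2}\log^4d$ in Huang et al. and $\delta^{-1}\log^2d$ in Pham et al. (2026). Pham et al. (2026) and Gu et al. reach polylogarithmic dependence by aggregating independent runs. Theorem 1 reaches it with one run and one stored iterate. Several of these works also treat multiple eigenvectors, gap-free objectives or an unknown gap, which we do not.

**Sharp variance and heavy tails.** Linearizing a stochastic approximation near its limit is classical (Fabian, 1968), and the form of our leading constant is the one that theory predicts. For Oja's algorithm, Li et al. (2018) obtain spectrum-dependent rates. Lunde, Sarkar and Ward (2021) and Xu and Li (2026) obtain linearizations for constant steps, which cost a logarithm in the rate. Gu et al. assume only a variance bound, and Jambulapati et al. (2024) use clipping for heavy-tailed online PCA.

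**Escape from saddle points.** The idea of coupling two starting points that differ along an unstable direction comes from Jin et al. (2017), who apply it in a small ball around a saddle point. Here the comparison must survive multiplicative noise and long journeys along the equator $\{u:q^\top u=0\}$. Lemmas 3–5 make this possible.

### 1.4 Notational Convention and Paper Organization

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $x_+=\max(x,0)$. The letter $C$ denotes a constant that depends only on $c_0$ and may change between occurrences.

Sections 2 and 3 describe the model and the algorithms. Section 4 states the results, and Section 5 proves the main one. The remaining proofs are in the appendices.

## 2. Problem Formulation and System Model

### 2.1 Data Model

The samples are independent copies of a zero-mean vector $x\in\mathbb R^d$, where $d\ge2$. The matrix $\Sigma=\mathbb Exx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $q=q_1,\dots,q_d$. We use the two assumptions of Raja and Bajwa.

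**[A1]** $\|x\|\le r$ almost surely.

**[A2]** $\Delta=\lambda_1-\lambda_2>0$.

**Definition 1 (Variance parameters).** Let
$$V=\|\mathbb E(xx^\top-\Sigma)^2\|,\qquad W=\frac V{\Delta^2}+\frac{r^2}\Delta,\qquad \Gamma_j=\mathbb E\big[(q^\top x)^2(q_j^\top x)^2\big]\quad(j\ge2).\tag{4}$$

These satisfy $V\le\min(\sigma^2,r^2\lambda_1)$ and $\sum_j\Gamma_j\le\min(V,\sigma^2/2)$. We also write $P=I-qq^\top$ and $M=\lambda_1I-\Sigma$, so that $\Delta P\preceq M\preceq\lambda_1P$.

### 2.2 System Model

There are $N$ nodes. In each iteration every node receives $B/N$ fresh samples, and the network computes one vector sum. A further $\mu\ge0$ samples per iteration may be lost to latency, independently of their values.

## 3. The Distributed Stochastic Algorithms

All nodes start from a common $v_0$ that is uniform on the unit sphere. In iteration $t$, each node sums $xx^\top v_{t-1}-(u_{t-1}^\top x)^2v_{t-1}$ over its samples. The network adds these sums and performs (1). The case $B=N$ is D-Krasulina, and the general case is DM-Krasulina.

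For integers $L\ge1$ and $m\ge0$, we use the step sizes
$$\gamma_t=\frac c{n_t},\qquad n_t=L+(t-mL)_+,\qquad c=\frac{c_0}{2\Delta}.\tag{5}$$
The choice $m=0$ is the schedule of Raja and Bajwa. For $m>0$ the step is first held constant, as in Allen-Zhu and Li (2017) and Huang et al. (2021).

## 4. Convergence Analysis of D-Krasulina and DM-Krasulina

**Definition 2 (Linearized error).** Let $E_t=A_t-\Sigma$ and $Y_0=0$, and define
$$Y_t=(I-\gamma_tM)Y_{t-1}+\gamma_tPE_tq,\qquad \Gamma=\sum_{j=2}^d\frac{c^2\,\Gamma_j}{2c(\lambda_1-\lambda_j)-1}.\tag{6}$$

The bounds involve an initialization term $\beta_t$ and a noise scale $\varepsilon_t$:
$$\beta_t=\frac{\sqrt d}\delta\Big(\frac L{2^mn_t}\Big)^{c_0/2},\qquad \varepsilon_t^2=\frac{W\ell_t}{Bn_t},\qquad \ell_t=\ln\frac{m+2+\log_2(n_t/L)}\delta.\tag{7}$$

### 4.1 Convergence from a Random Start

**Theorem 1.** *Assume [A1] and [A2]. Fix $\delta\in(0,1)$, $c_0>1$ and $m\ge0$. Put $p=2$ if $c_0>2$, and $p=(1+c_0)/2$ otherwise. There is a constant $C$, depending only on $c_0$, such that the following holds whenever*
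$$L\ge C\Big(\frac{\lambda_1}\Delta+\frac{W\ell_0}B\Big).\tag{8}$$
*On an event $\Omega^*$ of probability at least $1-\delta$, simultaneously for all $t>mL$,*
$$\Psi_t\le C(\beta_t^2+\varepsilon_t^2),\tag{9}$$
$$\min_\pm\|\pm u_t-q-Y_t\|\le C(\beta_t+\varepsilon_t^p).\tag{10}$$
*Moreover, for all $t>mL$,*
$$\sqrt{\mathbb E[\Psi_t1_{\Omega^*}]}\le\sqrt{\Big(1+\frac{c\lambda_1}{n_t}\Big)\frac\Gamma{Bn_t}}+C(\beta_t+\varepsilon_t^p).\tag{11}$$

**Discussion.** First take $m=0$. Then $\ell_0=\ln(2/\delta)$, so (8) does not involve $d$. The last term of (11) is $o(t^{-1/2})$, and the leading term of the error is therefore $\Gamma/(Bt)$.

The constant satisfies $\Gamma\le c^2\sigma^2/(2(c_0-1))$, and it can be much smaller. If $\lambda_2=\dots=\lambda_d$ and $c_0=2$, a value that (3) excludes, then $\Gamma=\sum_j\Gamma_j/\Delta^2$. This is the asymptotic error constant of batch PCA.

Next take $m=\lceil\log_2(d/\delta^2)\rceil$ and the smallest admissible $L$. Then $\beta_t^2\le(L/n_t)^{c_0}$, and the constant-step phase uses
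$$O\Big(\Big(\frac{B\lambda_1}\Delta+W\ln\frac{\ln 2d}\delta\Big)\ln\frac d\delta\Big)$$
samples. A further $O(L)$ iterations bring the error below any fixed constant.

### 4.2 The Finite-sample Regime

Suppose that $T$ samples arrive. The network runs $t=\lfloor T/(B+\mu)\rfloor$ iterations and processes $T'=Bt\ge2$ samples.

**Corollary 1.** *Assume [A1] and [A2]. Let $c_0>2$, $\alpha\in(0,1/2]$ and $\ell=\ln(T'\ln2d)$. Take $m=\lceil\log_2(dT'^3)\rceil$ and the smallest $L$ allowed by (8) for $\delta=T'^{-2}$. If*
$$T'\ge\frac C\alpha\Big(\frac{B\lambda_1}\Delta+W\ell\Big)\ln(dT'),$$
*then*
$$\sqrt{\mathbb E\Psi_t}\le\frac1{1-\alpha}\sqrt{\frac\Gamma{T'}}+\frac{CW\ell}{T'}.$$

*Proof.* We have $\ell_t\le C\ell$, and the hypothesis gives $c\lambda_1\le L\le mL\le\alpha t$. Hence $n_t\ge(1-\alpha)t$ and $1+c\lambda_1/n_t\le1/(1-\alpha)$. Also $\beta_t\le1/T'$ and $W\ge1$. The complement of $\Omega^*$ adds at most $\sqrt\delta=1/T'$ to (11). ∎

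**Discussion.** For a fixed distribution, every $B=o(T'/\log T')$ gives $\mathbb E\Psi_t\le(\Gamma+o(1))/T'$. If also $\mu=o(B)$, neither batching nor discarding affects the leading constant.

### 4.3 Unbounded Data

**Theorem 2.** *Replace [A1] by $\mathbb E\|x\|^4<\infty$.*

*(a) Theorem 1 holds with any positive $W\ge V/\Delta^2$ and with $\ell_t=\big((m+2+\log_2(n_t/L))/\delta\big)^2$.*

*(b) Keep $\ell_t$ as in (7), and take any $W\ge\big\|\mathbb E[\|x\|^2xx^\top]\big\|/\Delta^2$. In iteration $t$, replace each sample $x$ by $x\min\{1,\sqrt{W\Delta/\varepsilon_t}/\|x\|\}$. Under (8), with probability at least $1-\delta$, the bound (9) holds for all $t>mL$.*

**Discussion.** In part (a), take $m=0$, $c_0>2$ and $L\ge C(\lambda_1/\Delta+W/(B\delta^4))$. Then $\varepsilon_t^4\le CW/(Bn_t)$. Up to constants depending on $c_0$, this recovers (3) without a norm bound and without any $d$ in the step size.

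### 4.4 Sharpness

**Proposition 1.**

*(a) Under the hypotheses of Theorem 1, every event $\Omega'$ of probability at least $1-\delta$ satisfies $\liminf_{t\to\infty}Bt\,\mathbb E[\Psi_t1_{\Omega'}]\ge(1-\sqrt{6\delta})\Gamma$.*

*(b) Let $m=0$ and $\delta\le1/4$. There is a distribution satisfying [A1] and [A2] such that, under (8) and with probability greater than $\delta$, $\Psi_t\ge C^{-1}\min(1,\beta_t^2)$ for all $t$.*

*(c) For each $d\ge16$ there are $d$ distributions satisfying [A1] and [A2], with a common value of $W$, that have the following property. Any estimator that uses at most $W\ln(d)/12$ samples has error at least $1/2$, with probability at least $1/2$, on one of them.*

## 5. Proof of the Main Result

The proof follows the iterate through three epochs. In the initial epoch it leaves the equator, in the intermediate epoch it approaches $\pm q$, and in the final epoch it tracks $Y_t$. We begin with the tools that all three share.

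Put $a=c_0/2=c\Delta$. Starting from $t_0=0$, divide time into blocks $I_k=\{t_{k-1}+1,\dots,t_k\}$ of length $L_k=2^{(k-m-1)_+}L$. Then $n_{t_{k-1}}=L_k$, and $L_k\le n_t\le2L_k$ on $I_k$. Define
$$\theta=10^{-4}e^{-a},\qquad \theta_k=\theta(L/L_k)^{1/8},\qquad \nu_k=25a\,\varepsilon_{t_{k-1}},$$
$$\pi_k=\frac{\delta^2}{100(k+1)^2},\qquad b_k=\frac{\sqrt d}\delta2^{-ak}.$$
Note that $\sum_{k\ge1}\pi_k\le\delta^2/100$.

With $j=(k-m-1)_+$, we have $\ell_{t_{k-1}}\le(1+j)^2\ell_0$ and $(1+j)^22^{-j}\le7\cdot2^{-j/2}$. Since $\ell_t$ is nondecreasing, a large enough constant in (8) ensures
$$c\lambda_1/L\le\theta^2,\qquad \nu_k\le\theta_k^2,\qquad \nu_i\le2^{(k-i)/2}\nu_k\quad(i\le k).\tag{12}$$

Let $S_t=\sum_{i=1}^t\ln(1+\gamma_i\Delta)$ and $s_k=S_{t_k}-S_{t_{k-1}}$. The inequality $\ln(1+y)\ge y-y^2/2$ for $y\ge0$ gives $s_k\ge a-\theta$ when $k\le m$. When $k>m$ it gives
$$s_k\ge a\ln2-(a+a^2/2)/L_k\ge a\ln2-\theta_k.$$
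Since $\sum_{k>m}\theta_k\le13\theta$, it follows that
$$\frac13\le s_k\le a,\qquad \prod_{i=j+1}^ke^{-s_i+85\theta_i}\le2\cdot2^{-a(k-j)}\quad(0\le j\le k).\tag{13}$$

Let $\mathcal F_t$ be generated by all initial vectors under consideration and by the samples of the first $t$ iterations. For a trajectory of (1), define
$$h_t=u_{t-1}^\top Mu_{t-1},\qquad g_t=(A_t-\rho_tI)u_{t-1},\qquad \bar g_t=(h_tI-M)u_{t-1}.$$
Both $g_t$ and $\bar g_t$ are orthogonal to $u_{t-1}$. In particular, $\|v_t\|^2=(1+\gamma_t^2\|g_t\|^2)\|v_{t-1}\|^2$.

The next four lemmas are proved in Appendix A. The proofs of (9) and (10) use the distribution of $E_t$ only through the first of them.

**Lemma 1 (Noise in a block).** *Let $f_t,f_t'$ be predictable vectors of norm at most one. Outside an event of probability $\pi_k$,*
$$\max_{t\in I_k}\Big|\sum_{i=t_{k-1}+1}^t\gamma_if_i'^\top E_if_i\Big|\le\nu_k,\qquad \sum_{i\in I_k}\gamma_i^2\|E_if_i\|^2\le\nu_k^2.$$

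In Lemmas 2 and 3, $s$ is a stopping time with values in $[t_{k-1},t_k]$, and $t$ ranges over $(s,t_k]$.

**Lemma 2 (Perturbed contraction).** *Let an adapted sequence satisfy*
$$X_t=F_tX_{t-1}+\gamma_t(J_tE_tf_t+J_t'E_tf_t')+R_t.$$
*Suppose that the matrices $F_t,J_t,J_t'$ and the vectors $f_t,f_t'$ are predictable, and that $\|F_tX_{t-1}\|\le\kappa_t\|X_{t-1}\|$ with $\kappa_t\in[0,1]$. Let $D>0$ be $\mathcal F_{t_{k-1}}$-measurable. Call step $i$ admissible if $\|J_i\|\|f_i\|\le D$ and $\|J_i'\|\|f_i'\|\le D$. Outside an event of probability $2\pi_k$, whenever steps $s+1,\dots,t$ are admissible,*
$$\|X_t\|\le\|X_s\|\prod_{i=s+1}^t\kappa_i+7D\nu_k+\sum_{i=s+1}^t\|R_i\|.$$

**Lemma 3 (Transport along a trajectory).** *Let an adapted sequence satisfy*
$$w_t=w_{t-1}+\gamma_t(A_t-\rho_tI)w_{t-1}+R_t,\tag{14}$$
*where $\rho_t$ belongs to a trajectory $v$ of (1). On $\{w_s\ne0\}$, put $G_t=\prod_{i=s+1}^t(1+\gamma_ih_i)$ and $z_t=w_t/(\|w_s\|G_t)$. Outside an event of probability $4\pi_k$, the following holds for every $t$. If $\|R_i\|\le\alpha_i\|w_{i-1}\|$ with $\alpha_i\ge0$ for $s<i\le t$, and if $\omega=14\nu_k+2\sum_{i=s+1}^t\alpha_i\le1/2$, then*
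$$\|z_t\|\le2,\qquad |q^\top(z_t-z_s)|\le\omega,\qquad \|Pz_t\|\le e^{-(S_t-S_s)/2}\|Pz_s\|+\omega.$$
*For $w=v$ one may take $\omega=14\nu_k$, and the exponential improves to $e^{-(S_t-S_s)}$.*

**Lemma 4 (Squared step lengths).** *Let $H_t=\gamma_{t+1}h_{t+1}$, so that $0\le H_t\le\theta^2\Psi_t$. Outside an event of probability $\pi_k$,*
$$\sum_{t\in I_k}\gamma_t^2\|\bar g_t\|^2\le H_{t_{k-1}}-H_{t_k}+2\nu_k,\qquad \sum_{t\in I_k}\gamma_t^2\|g_t\|^2\le2(H_{t_{k-1}}-H_{t_k})+6\nu_k.$$

### 5.1 Initial Epoch

Let $t_{\rm esc}$ be the first $t\ge0$ at which $|q^\top u_t|\ge\theta_k$, where $k$ is determined by $t_{k-1}\le t<t_k$. Let $K\ge0$ be the least integer with $128\,b_K\theta_{K+1}<1$.

**Theorem 3.** *Under the hypotheses of Theorem 1, $\mathbb P(t_{\rm esc}>t_K)\le3\delta/4$.*

The key fact is that a suitably rescaled difference of two trajectories satisfies (14) with a remainder of second order in the step lengths. It is proved in Appendix A.5.

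**Lemma 5 (Two trajectories).** *Let $v$ and $v'$ follow (1) with the same data, and let primes mark the quantities of $v'$. Define*
$$\chi_0=1,\qquad \chi_t=\chi_{t-1}\big(1-\gamma_t(\rho_t-\rho_t')\big),\qquad w_t=v_t-\chi_tv_t'.$$
*Then $w$ satisfies (14). Whenever $\|w_{t-1}\|\le\|v_{t-1}\|/2$, its remainder obeys*
$$\|R_t\|\le2\gamma_t^2(\|g_t\|^2+\|g_t'\|^2)\|w_{t-1}\|.$$

*Proof of Theorem 3.* Iteration (1) is homogeneous in $v_0$, so we may use a standard Gaussian start. Let $\zeta,\zeta'\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,P)$ be independent, and set
$$v_0=\zeta q+\xi,\qquad v_0'=\zeta'q+\xi,\qquad \iota=\frac\delta{4\sqrt d}.$$
In every block, apply Lemma 4 to both trajectories, and apply Lemma 3 with $s=t_{k-1}$ to the sequence $w$ of Lemma 5. The union $\mathcal E$ of the exceptional events has probability at most $0.06\delta^2$.

We claim that, outside $\mathcal E$, if $|\zeta-\zeta'|\ge2\iota\|\xi\|>0$, then at least one of the trajectories escapes by time $t_K$. Steps 1–3 prove this by contradiction, so suppose that neither does.

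*Step 1: a difference aligned with $q$ is small.* Let $t\le t_K$ and $t_{k-1}\le t<t_k$. Since neither trajectory has escaped,
$$|q^\top w_t|\le\theta_k(\|v_t\|+\|\chi_tv_t'\|)\le\theta_k(2\|v_t\|+\|w_t\|).$$
Consequently,
$$|q^\top w_t|\ge\|w_t\|/4\quad\Longrightarrow\quad\|w_t\|\le16\theta_k\|v_t\|.\tag{15}$$

*Step 2: the difference stays aligned with $q$.* Put
$$\omega_k=14\nu_k+4\sum_{t\in I_k}\gamma_t^2(\|g_t\|^2+\|g_t'\|^2).$$
With $\bar H=H+H'\in[0,2\theta^2]$, Lemma 4 gives $\omega_k\le62\nu_k+8(\bar H_{t_{k-1}}-\bar H_{t_k})$. The last term telescopes, so
$$\omega_k\le78\theta^2,\qquad \sum_{k=1}^K\omega_k\le78\sum_{k=1}^K\theta_k^2.\tag{16}$$

We show by induction on $k\le K$ that $w_{t_k}\ne0$ and $\|Pw_{t_k}\|\le|q^\top w_{t_k}|$. This holds for $k=0$ because $w_0=(\zeta-\zeta')q$.

Assume it holds at $t_{k-1}$, so that the premise of (15) holds there. Let $t\in I_k$, and suppose that this premise holds at the times $t_{k-1},\dots,t-1$. Then Lemma 5 bounds the remainders through step $t$, and Lemma 3 applies with $\omega\le\omega_k$. It gives
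$$|q^\top z_t|\ge2^{-1/2}-\omega_k\ge\|z_t\|/4.$$
The premise therefore persists through the block. At the end of the block,
$$\|Pz_{t_k}\|\le e^{-1/6}2^{-1/2}+\omega_k\le2^{-1/2}-\omega_k\le|q^\top z_{t_k}|,$$
which completes the induction.

*Step 3: the difference grows.* For $1\le k\le K$, Lemma 3 also gives
$$|q^\top w_{t_k}|\ge e^{-2\omega_k}G_{t_k}|q^\top w_{t_{k-1}}|.$$
On $I_k$ we have $h_t\ge(1-\theta_k^2)\Delta$, so concavity of the logarithm yields $G_{t_k}\ge e^{(1-\theta_k^2)s_k}$. In addition, $\|v_{t_k}\|\le e^{\omega_k}\|v_{t_{k-1}}\|$. Since $v$ has not escaped at time zero, $\|v_0\|\le2\|\xi\|$, and so $|q^\top w_0|/\|v_0\|\ge\iota$. By (16) and (13),
$$\frac{|q^\top w_{t_K}|}{\|v_{t_K}\|}\ge\iota\exp\sum_{k=1}^K\big(s_k-(a+234)\theta_k^2\big)\ge\frac\iota2\,2^{aK}=\frac1{8b_K}>16\theta_{K+1}.$$
This contradicts (15) at $t=t_K$ and proves the claim.

*Step 4: from two trajectories to one.* Let $\Pi=\mathbb P(t_{\rm esc}>t_K\mid\xi,\text{data})$. Given $\xi$ and the data, the two trajectories are independent, so both fail to escape with probability $\Pi^2$. Given also $\zeta$, the event $|\zeta-\zeta'|<2\iota\|\xi\|$ has probability at most $2\iota\|\xi\|$. The claim and the Cauchy–Schwarz inequality give
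$$\mathbb E\Pi^2\le\mathbb P(\mathcal E)+2\iota\,\mathbb E[\|\xi\|\Pi]\le0.06\delta^2+\frac\delta2\sqrt{\mathbb E\Pi^2}.$$
Hence $\mathbb E\Pi\le\sqrt{\mathbb E\Pi^2}\le\delta/2+\sqrt{0.06}\,\delta\le3\delta/4$. ∎

### 5.2 Intermediate Epoch

After the escape, we follow the tangent $\tau_t=\|Pu_t\|/|q^\top u_t|$.

**Theorem 4.** *Under the hypotheses of Theorem 1, there is a constant $C_1\ge1$, depending only on $c_0$, such that with probability at least $1-0.8\delta$,*
$$\tau_{t_k}\le C_1b_k+\min\{1/2,\,C\nu_k\}\qquad\text{for all }k\ge\max(K,1).$$

*Proof.* In block $k$, apply Lemma 3 to $w=v$ with $s=\min\{\max(t_{\rm esc},t_{k-1}),t_k\}$. With probability at least $1-0.8\delta$, all these applications succeed and $t_{\rm esc}\le t_K$.

Suppose that $\tau_s\le2/\theta_k$, and put $\omega'=14\nu_k(1+\tau_s)\le42\theta_k$. We have $1/|q^\top u_s|\le1+\tau_s$ and $14e^a\nu_k\le\theta_k$, so Lemma 3 gives
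$$\tau_{t_k}\le\frac{e^{-(S_{t_k}-S_s)}\tau_s+\omega'}{1-\omega'}\le e^{-(S_{t_k}-S_s)+85\theta_k}\tau_s+28\nu_k.\tag{17}$$

If $t_{k-1}\le t_{\rm esc}<t_k$, then $\tau_s\le1/\theta_k$, and (17) gives $\tau_{t_k}\le2/\theta_k$. In every later block, the coefficient of $\tau_s$ in (17) is at most $3/4$. By induction, $\tau_{t_k}\le2/\theta_{k+1}$ whenever $t_k>t_{\rm esc}$. The same bound holds by definition when $t_k=t_{\rm esc}$.

In particular, $\tau_{t_K}\le2/\theta_{K+1}\le Cb_K$. The last inequality follows from the minimality of $K$ if $K\ge1$, and from $b_0\ge1$ if $K=0$.

Now iterate (17) from $t_K$. By (13), the initial value contributes at most $C_1b_k$. By (12) and (13), the noise contributes at most
$$56\,\nu_k\sum_{j\ge0}2^{-(a-1/2)j}\le C\nu_k.$$
It is also at most $28\theta^2\sum_{j\ge0}(3/4)^j\le1/2$. ∎

### 5.3 Final Epoch

Let $y_t=Pu_t/(q^\top u_t)$, so that $\|y_t\|=\tau_t$. The next two lemmas are proved in Appendix B.

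**Lemma 6.** *Outside an event of probability $7\pi_k$, if $\tau=\tau_{t_{k-1}}\le1$, then every $t\in I_k$ satisfies $\tau_t\le C(\tau+\nu_k)$ and*
$$\|y_t-Y_t\|\le e^{-(S_t-S_{t_{k-1}})}\|y_{t_{k-1}}-Y_{t_{k-1}}\|+C(\tau^2+\nu_k^2).$$

**Lemma 7.** *We have $\mathbb E\|Y_t\|^2\le(1+c\lambda_1/n_t)\,\Gamma/(Bn_t)$ for every $t$, and $Bt\,\mathbb E\|Y_t\|^2\to\Gamma$.*

*Proof of Theorem 1.* Apply Lemma 2 to $Y$ in every block, with $D=1$ and $\kappa_t=(1+\gamma_t\Delta)^{-1}$. Let $\Omega^*$ be the event on which these applications, Theorem 4 and all instances of Lemma 6 succeed. Its complement has probability at most $0.8\delta+0.09\delta^2\le\delta$. We work on $\Omega^*$, where (12) and (13) give
$$\|Y_t\|\le C\nu_k\qquad(t\in I_k).\tag{18}$$

Let $K'$ be the least integer with $C_1b_{K'}\le1/2$. Then $K'\ge\max(K,1)$, $b_{K'}\ge1/C$, and $\tau_{t_k}\le1$ for all $k\ge K'$. For $j>K'$, Theorem 4 gives
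$$\tau_{t_{j-1}}^2+\nu_j^2\le C(b_j^2+\nu_j^p).$$
We also have $\|y_{t_{K'}}-Y_{t_{K'}}\|\le C\le Cb_{K'}$. Iterating Lemma 6 yields, for $t\in I_k$ and $k>K'$,
$$\|y_t-Y_t\|\le Cb_k+C\sum_{j=K'+1}^k2^{-a(k-j)}(b_j^2+\nu_j^p)\le C(b_k+\nu_k^p).$$
For the terms $b_j^2$, the last step uses $2^{-a(k-j)}b_j=b_k$ and $\sum_{j>K'}b_j\le C$. For the terms $\nu_j^p$, it uses (12) and $p/2<a$.

With the appropriate sign, $\pm u_t=(q+y_t)/\sqrt{1+\tau_t^2}$. This vector is within $\tau_t^2\le C(b_k+\nu_k^p)$ of $q+y_t$. Therefore
$$\min_\pm\|\pm u_t-q-Y_t\|\le C(b_k+\nu_k^p).\tag{19}$$
For $k\le K'$, (19) follows directly from (18) and $b_k\ge1/C$.

If $t\in I_k$ and $t>mL$, then $b_k\le\beta_t$ and $\nu_k\le C\varepsilon_t$, so (19) gives (10). Applying $P$ in (19) shows that
$$\big|\sqrt{\Psi_t}-\|Y_t\|\big|\le C(b_k+\nu_k^p).$$
Together with (18), this gives (9). Together with Lemma 7 and Minkowski's inequality, it gives (11). ∎

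## 6. Conclusion

The polynomial burn-in in earlier guarantees for distributed Krasulina iterations is unnecessary. A single run leaves the equator after a burn-in that is polylogarithmic in $d$ and $1/\delta$, and it then follows an explicit linear process that determines its error to first order.

Our constants are not optimized and grow quickly with $c_0$. The step sizes still require information about the eigengap and the variance. We also leave open whether the $\log\log d$ factor in the burn-in is needed, and whether the coupling extends to several eigenvectors.

## Appendix A. Proofs of Lemmas for the Initial Epoch

Within a single step we write $u=u_{t-1}$ and omit the index $t$ from the coefficients.

### A.1 Proof of Lemma 1

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Consider a Hilbert-space martingale that starts at zero. Suppose that, almost surely, its increments have norm at most $\varrho$ and their conditional second moments sum to at most $\mathsf v$. Then, for every $\Lambda>0$, the probability that its norm ever exceeds $\sqrt{2\mathsf v\Lambda}+\varrho\Lambda$ is at most $2e^{-\Lambda}$.

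Reveal the samples of block $k$ one at a time, and form two martingales. A sample $x$ of iteration $i$ adds $(\gamma_i/B)f_i'^\top(xx^\top-\Sigma)f_i$ to the first, which is scalar. It adds $(\gamma_i/B)(xx^\top-\Sigma)f_i$ to component $i$ of the second, which takes values in $(\mathbb R^d)^{I_k}$. The final squared norm of the second martingale is $\sum_i\gamma_i^2\|E_if_i\|^2$.

For both martingales we may take $\varrho=cr^2/(BL_k)$ and $\mathsf v=c^2V/(BL_k)$. Choose $\Lambda=\ln(4/\pi_k)\le11\ell_{t_{k-1}}$. With $\varepsilon=\varepsilon_{t_{k-1}}\le1$, the threshold is at most $\sqrt{22}\,a\varepsilon+11a\varepsilon^2\le\nu_k$. ∎

### A.2 Proof of Lemma 2

Let $\phi(X)=\sqrt{\|X\|^2+D^2\nu_k^2}-D\nu_k$. This function is convex, 1-Lipschitz and increasing in $\|X\|$. It vanishes at zero, and its Hessian is at most $I/(D\nu_k)$. Writing $Z_t=J_tE_tf_t+J_t'E_tf_t'$, we obtain
$$\phi(X_t)\le\kappa_t\phi(X_{t-1})+\gamma_t\nabla\phi(F_tX_{t-1})^\top Z_t+\frac{\gamma_t^2\|Z_t\|^2}{2D\nu_k}+\|R_t\|.$$

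Apply Lemma 1 to the predictable pair
$$f_t/\|f_t\|,\qquad \|f_t\|\,J_t^\top\nabla\phi(F_tX_{t-1})/D,$$
and to its primed counterpart. A pair is set to zero if $t\le s$, if step $t$ is not admissible, or if the vector being normalized vanishes. Over admissible steps, the partial sums of the linear terms are then at most $2D\nu_k$ in absolute value, and $\sum\gamma_t^2\|Z_t\|^2\le4D^2\nu_k^2$.

Unroll the recursion. The weights $\prod_{j=i+1}^t\kappa_j$ lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts therefore bounds the weighted linear terms by $4D\nu_k$. The quadratic terms contribute at most $2D\nu_k$. The claim follows from $\|X\|-D\nu_k\le\phi(X)\le\|X\|$. ∎

### A.3 Proof of Lemma 3

Put $\eta=\gamma/(1+\gamma h)\in[\gamma/2,\gamma]$. Since $A-\rho I=hI-M+E-(u^\top Eu)I$,
$$z_t=(I-\eta M)z_{t-1}+\eta\big(Ez_{t-1}-z_{t-1}u^\top Eu\big)+\tilde R_t,\qquad \|\tilde R_t\|\le\alpha_t\|z_{t-1}\|.\tag{20}$$

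We apply Lemma 2 twice, with $D=2$. For $X_t=q^\top(z_t-z_s)$ we take $F_t=1$, because $q^\top M=0$. For $X_t=Pz_t$ we take $F_t=I-\eta M$ and $\kappa_t=1-\eta\Delta\le(1+\gamma\Delta)^{-1/2}$.

Step $t$ is admissible if $\|z_{t-1}\|\le2$. As long as this holds, we obtain the two component bounds. They imply $\|z_t\|\le1+\sqrt2\,\omega\le2$, so the claim follows by induction.

Now let $w=v$, and suppose that $Pz_{t-1}\ne0$. Let $e$ be the unit vector along $Pz_{t-1}$, which is parallel to $Pu$. Put $\bar h=e^\top Me\ge\max(h,\Delta)$ and $\bar\eta=\gamma/(1+\gamma\bar h)$. Since $\bar\eta\le\eta\le1/\lambda_1$,
$$\|(I-\eta M)e\|^2\le\|(I-\bar\eta M)e\|^2=\frac{1+\gamma^2\|(M-\bar hI)e\|^2}{(1+\gamma\bar h)^2}.$$
Moreover, $\|(M-\bar hI)e\|^2\le\|(M-\Delta I)e\|^2\le\lambda_1(\bar h-\Delta)$. The numerator above is therefore at most
$$1+\gamma(\bar h-\Delta)\le\Big(\frac{1+\gamma\bar h}{1+\gamma\Delta}\Big)^2.$$
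Hence we may take $\kappa_t=(1+\gamma\Delta)^{-1}$. ∎

### A.4 Proof of Lemma 4

We have $g=\bar g+(I-uu^\top)Eu$ and $g^\top Mu=-g^\top\bar g$. Since $\|u+\gamma g\|\ge1$,
$$h_{t+1}\le h_t-2\gamma\|\bar g\|^2-2\gamma\bar g^\top Eu+2\gamma^2\lambda_1(\|\bar g\|^2+\|Eu\|^2).$$
Multiply by $\gamma=\gamma_t$, and use $2\gamma\lambda_1\le1$ and $\gamma_{t+1}\le\gamma_t$. This gives
$$\gamma^2\|\bar g\|^2\le H_{t-1}-H_t-\gamma(2\gamma\bar g)^\top Eu+\gamma^2\|Eu\|^2.$$
The vectors $u$ and $2\gamma\bar g$ are predictable and have norm at most one. Summing over the block and applying Lemma 1 proves the first inequality. The second follows on the same event from $\|g\|^2\le2\|\bar g\|^2+2\|Eu\|^2$. ∎

### A.5 Proof of Lemma 5

Substituting (1) and the definition of $\chi_t$ into $w_t$ gives (14) with
$$R_t=\gamma^2(\rho-\rho')\,\chi_{t-1}\|v_{t-1}'\|\,g'.$$
Let $\varphi\in[0,\pi/2]$ be the angle between the lines spanned by $u$ and $u'$. We have the identity
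$$(\rho-\rho')\,u^\top u'=u^\top g'-u'^\top g.$$
Because $g\perp u$ and $g'\perp u'$, it implies $|\rho-\rho'|\cos\varphi\le(\|g\|+\|g'\|)\sin\varphi$.

The distance $\|w_{t-1}\|$ between $v_{t-1}$ and $\chi_{t-1}v_{t-1}'$ is at least $\|v_{t-1}\|\sin\varphi$. Under the hypothesis of the lemma, this gives $\cos\varphi\ge\sqrt3/2$. The same distance is also at least $\|\chi_{t-1}v_{t-1}'\|\sin\varphi$. Hence
$$\|R_t\|\le\tfrac2{\sqrt3}\gamma^2(\|g\|+\|g'\|)\|g'\|\,\|w_{t-1}\|\le2\gamma^2(\|g\|^2+\|g'\|^2)\|w_{t-1}\|.\qquad∎$$

## Appendix B. Proofs for the Final Epoch

### B.1 Proof of Lemma 6

Apply Lemma 4, and apply Lemma 3 to $w=v$ with $s=t_{k-1}$. On the $\mathcal F_s$-measurable event $\{\tau\le1\}$, divide the sequence $z$ by $q^\top u_s$, whose modulus is at least $2^{-1/2}$. Then $z_s=q+y_s$, and throughout the block
$$|q^\top z_t-1|\le20\nu_k,\qquad \|Pz_t\|\le\tau+20\nu_k,\qquad \|z_t\|\le3.$$
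With $D_0=\tau+40\nu_k$, it follows that
$$\sqrt{\Psi_t}\le\|z_t-q\|\le D_0,\qquad \Psi_t\le\tfrac34,\qquad \tau_t\le2D_0,\qquad \|y_t-Pz_t\|\le40\nu_kD_0.$$

By (6) and (20), the sequence $X_t=Pz_t-Y_t$ satisfies
$$X_t=(I-\gamma M)X_{t-1}+PE(\eta z_{t-1}-\gamma q)-\eta Pz_{t-1}u^\top Eu+(\gamma-\eta)Mz_{t-1}.$$
We have $\|(\eta/\gamma)z_{t-1}-q\|\le D_0+\gamma h\le2D_0$ and $\|Pz_{t-1}\|\le D_0$. Lemma 2 therefore applies with $D=2D_0$ and $\kappa_t=(1+\gamma\Delta)^{-1}$, with the last term as the remainder.

To bound that remainder, note that $h\le\sqrt{\Psi_{t-1}}\|Mu\|$. Thus $\|\bar g\|^2=\|Mu\|^2-h^2\ge\|Mu\|^2/4$, and
$$\|(\gamma-\eta)Mz_{t-1}\|\le3\gamma^2h\|Mu\|\le12D_0\gamma^2\|\bar g\|^2.$$
By Lemma 4, these terms sum to at most $12D_0(\tau^2+2\nu_k)$. The total additive error in the bound on $\|y_t-Y_t\|$ is at most
$$14D_0\nu_k+12D_0(\tau^2+2\nu_k)+40\nu_kD_0\le C(\tau^2+\nu_k^2).$$
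The exceptional probabilities add up to $\pi_k+4\pi_k+2\pi_k$. ∎

### B.2 Proof of Lemma 7

Fix $j\ge2$ and put $a_j=c(\lambda_1-\lambda_j)\in(1/2,L]$. The variables $q_j^\top E_tq$ are independent and centered, with variance $\Gamma_j/B$. Hence
$$\mathbb E(q_j^\top Y_t)^2=\frac{c^2\Gamma_j}{B(2a_j-1)}U_t,\qquad n_t^2U_t=(n_t-a_j)^2U_{t-1}+2a_j-1,\qquad U_0=0.$$

We show by induction that $U_t\le(n_t+a_j-1)/n_t^2$. Since $n_t\le n_{t-1}+1$, the bound at $t-1$ gives
$$(n_t-a_j)U_{t-1}\le\frac{n_{t-1}^2-(a_j-1)^2}{n_{t-1}^2}\le1.$$
Thus $n_t^2U_t\le n_t+a_j-1$. Summing over $j$ proves the inequality of the lemma.

For $t>mL$, the recursion also gives
$$n_tU_t-1=\Big(1-\frac{2a_j-1}{n_t}+O(n_t^{-2})\Big)(n_{t-1}U_{t-1}-1)+O(n_t^{-2}).$$
Since $2a_j>1$, we conclude that $n_tU_t\to1$, which proves the limit. ∎

## Appendix C. Other Results

### C.1 Proof of Theorem 2

Assumption [A1] was used only in Lemma 1. Both choices of $\ell_t$ are nondecreasing and satisfy the growth bound used for (12). Lemma 7 requires only finite fourth moments. It therefore suffices to prove Lemma 1 in each case.

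*(a)* Apply Doob's maximal inequality to the squared norms of the two martingales in Appendix A.1. Each norm exceeds $\nu_k$ with probability at most
$$\frac{\mathsf v}{\nu_k^2}\le\frac1{625\,\ell_{t_{k-1}}}\le\frac{\pi_k}2.$$

*(b)* Here $A_t$ is formed from the clipped samples $\tilde x$, and $E_t=A_t-\Sigma$ is no longer centered. Put $\varepsilon=\varepsilon_{t_{k-1}}$, and note that $\varepsilon_t/\varepsilon\in[2^{-1/2},2^{1/2}]$ on $I_k$. In iteration $t$,
$$0\preceq\Sigma-\mathbb E\tilde x\tilde x^\top\preceq\frac{\varepsilon_t}{W\Delta}\,\mathbb E[\|x\|^2xx^\top]\preceq\Delta\varepsilon_tI.$$
The bias thus changes the norm of each of the two sums by at most $\sqrt2\,a\varepsilon$.

For the centered martingales we may take $\mathsf v=a^2W/(BL_k)$ and $\varrho=\sqrt2\,a\varepsilon/\ell_{t_{k-1}}$. With $\Lambda$ as in Appendix A.1, the total is at most $(\sqrt{22}+12\sqrt2)\,a\varepsilon\le\nu_k$. ∎

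### C.2 Proof of Proposition 1

*(a)* The vector $Y_t$ is a sum of independent centered vectors, each of norm $O(t^{-1}+t^{-a})=o(t^{-1/2})$. Expanding the fourth moment gives
$$\mathbb E\|Y_t\|^4\le3(\mathbb E\|Y_t\|^2)^2+o(t^{-2}).$$
The complement of $\Omega'\cap\Omega^*$ has probability at most $2\delta$. By the Cauchy–Schwarz inequality and Lemma 7, it contributes at most $\sqrt{6\delta}\,\Gamma+o(1)$ to $Bt\,\mathbb E\|Y_t\|^2$, which tends to $\Gamma$. On $\Omega^*$, (10) gives $\sqrt{\Psi_t}=\|Y_t\|+o(t^{-1/2})$ uniformly, and the claim follows.

*(b)* Let $x=\pm q$ with equal probabilities. Then $\Delta=1$ and $A_t=qq^\top$, so
$$\frac{\tau_t}{\tau_{t-1}}=\frac{1-\gamma_t(1-\Psi_{t-1})}{1+\gamma_t\Psi_{t-1}}\ge1-\gamma_t.$$
Hence $\tau_t\ge C^{-1}\tau_0(L/n_t)^a$.

Write $\tau_0=\|\xi\|/|\zeta|$, as in Section 5.1. The event $\|\xi\|^2\ge(d-1)/4$ has probability at least $1/2$, and the independent event $|\zeta|\le4\delta$ has probability greater than $2\delta$. On their intersection, $\tau_t\ge\beta_t/C$ for all $t$. Finally, $\Psi_t\ge\min(1,\tau_t^2)/2$.

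*(c)* Fix $\alpha\in(0,1]$ and put $\varpi=1/(d+\alpha)$. Under distribution $i$, let $x$ be a standard basis vector with a uniformly random sign. The vector $e_i$ is chosen with probability $(1+\alpha)\varpi$, and each other basis vector with probability $\varpi$.

Then $r=1$, $\Delta=\alpha\varpi$ and $V\le2\varpi$, so $W\le3/(\varpi\alpha^2)$. The Kullback–Leibler divergence between any two of these distributions is $\varpi\alpha\ln(1+\alpha)\le3/W$.

An estimate with error below $1/2$ identifies $i$ through its largest coordinate in absolute value. By Fano's inequality, identification from $T\le W\ln(d)/12$ samples fails with average probability at least
$$1-\frac{3T/W+\ln2}{\ln d}\ge\frac12.\qquad∎$$
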